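# Repeated Selection Is the Only Unit Normalized Choice Representation: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A choice representation breaks a ranking into choices, and a choice model then weights the ranking by the product of their probabilities. Ragain and Ugander asked which label-invariant representations make these weights sum to one under every choice model. For a prime number of alternatives they gave the answer as repeated selection, with the positions filled in any fixed order, and they conjectured the same answer in general. We give a short, self-contained induction that proves this characterization for every number of alternatives. It settles their conjecture and also closes a gap in the argument for primes.

## 1 Introduction

Many ranking models are built from choices. The Plackett–Luce model, for instance, selects a winner, then a runner-up from the remaining items, and so on. This procedure, *repeated selection*, gives a probability distribution on rankings whichever choice model makes the selections. Other decompositions of a ranking, such as the one into all pairwise comparisons, can leave a normalization constant that depends on the model and complicates estimation.

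**Unit normalization.** Ragain and Ugander (2018) call such decompositions *choice representations*. Their main theoretical result has two directions. Repeated selection, with the positions filled in any fixed order, has normalization constant one for every choice model (their Theorem 1). Conversely, when the number $n$ of alternatives is prime, no other label-invariant representation has this property (their Theorem 2). They conjecture the converse for all $n\ge2$. We prove both directions for all $n\ge 2$.

**Proof technique.** The earlier argument for the converse passes through three lemmas, including the construction of a bijection of $S_n$, and ends with an appeal to primality. We use one induction. Once the positions are suitably ordered, deleting the first position leaves a smaller instance of the same problem, so only the choices involving that position remain unknown. Their choice sets must cover all $n$ positions, and their sizes must have product $n$. Only a single set of size $n$ can do both.

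**Related work.** Repeated selection goes back to Luce (1959). Seshadri, Ragain and Ugander (2020) develop it further and note the easy direction of the characterization. The only earlier argument for the converse that we know is that of Ragain and Ugander (2018), from whom we take the strategy of evaluating the normalization constant at special choice models. They use the model that follows a fixed order, the uniform model, and a model that picks one favored item when it can and is otherwise uniform. Our additions are to let the last model be arbitrary when the favored item is absent, which makes induction possible, and to introduce the context-dependent model in Step 3 below. We assume none of their lemmas.

A related problem for pairwise choices is solved by Zhao and Zhou (2020), who classify the digraphs with the same number of copies in every tournament of a given order. Their Proposition 2.1, due to Fox, Huang and Lee, also compares an ordered model with a uniformly random one.

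## 2 Choice representations

We first fix notation. Section 2.1 defines repeated selection, Section 2.2 states the characterization and proves its easy direction, and Section 2.3 proves the converse.

The universe of alternatives is $[n]=\{1,\dots,n\}$. A *ranking* $\sigma\in S_n$ sends each item to its position, and $e$ denotes the identity. A *choice* is a pair $(i,S)$ with $i\in S\subseteq[n]$ and $|S|\ge2$. We call the members of $S\setminus\{i\}$ its *losers*.

**Definition 1.** A **choice model** $p$ assigns a probability distribution $p(\cdot,S)$ on $S$ to each nonempty $S\subseteq[n]$.

For a set $C$ of choices and a permutation $g$, write
$$
p(C)=\prod_{(i,S)\in C}p(i,S),\qquad gC=\{(g(i),g(S)):(i,S)\in C\}.
$$

**Definition 2.** A **choice representation** $c$ assigns a nonempty set of choices $c(\sigma)$ to each ranking $\sigma$. Its **normalization constant** under $p$ is
$$
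Z(p,c)=\sum_{\sigma\in S_n}p(c(\sigma)).
$$

### 2.1 Repeated selection and repeated elimination

**Definition 3.** Let
$$
R=\{(i,\{i,\dots,n\}):1\le i\le n-1\}.
$$
**Repeated selection** is the representation $RS(\sigma)=\sigma^{-1}R$.

For a fixed $\tau\in S_n$, the representation $\sigma\mapsto RS(\tau\sigma)$ fills position $\tau^{-1}(1)$ first, then position $\tau^{-1}(2)$, and so on. When $\tau(i)=n+1-i$, it is **repeated elimination**, $RE$. (Ragain and Ugander print this composition in the opposite order; see Appendix A.1.)

### 2.2 Label-invariance

**Definition 4.** A representation $c$ is **label-invariant** if $c(\sigma\pi)=\pi^{-1}c(\sigma)$ for all $\sigma,\pi\in S_n$.

Such a representation is determined by the single set $C=c(e)$, since $c(\sigma)=\sigma^{-1}C$. Substituting $g=\sigma^{-1}$ shows that $Z(p,c)$ equals
$$
Z(p,C):=\sum_{g\in S_n}p(gC).
$$
Here $C$ can be read as a set of choices among positions, and $g(j)$ as the item placed in position $j$. Reindexing the sum gives
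$$
Z(p,hC)=Z(p,C)\qquad\text{for all }h\in S_n. \tag{1}
$$

**Theorem 1.** *If $c(\sigma)=RS(\tau\sigma)$ for a fixed $\tau\in S_n$, then $Z(p,c)=1$ for every choice model $p$. This includes $RS$ and $RE$.*

**Proof.** Draw $g(1),g(2),\dots,g(n)$ in turn, each time applying $p$ to the set of items not yet drawn. The outcome is $g$ with probability $p(gR)$, so $Z(p,R)=1$. Since $c(\sigma)=\sigma^{-1}\tau^{-1}R$, equation (1) gives $Z(p,c)=Z(p,\tau^{-1}R)=1$. ∎

The converse needs no assumption on the factorization of $n$.

**Theorem 2.** *Let $n\ge2$, and let $c$ be a label-invariant choice representation with $Z(p,c)=1$ for every choice model $p$. Then there is a $\tau\in S_n$ such that $c(\sigma)=RS(\tau\sigma)$ for all $\sigma\in S_n$.*

### 2.3 Proof of Theorem 2

We prove the following by induction on $n\ge1$:

> If $C$ is a set of choices on $[n]$ with $Z(p,C)=1$ for all $p$, then $C=hR$ for some $h\in S_n$.

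Applied to $C=c(e)$, this gives $c(\sigma)=\sigma^{-1}hR=RS(h^{-1}\sigma)$, which is the theorem. For $n=1$ there are no choices and $C=R=\emptyset$, so let $n\ge2$.

**Step 1: Order the positions.** Call a set of choices *sorted* if all its members have the form $(\min S,S)$. When $p$ always picks the smallest item, $Z(p,C)$ counts the permutations $g$ for which $gC$ is sorted, so there is exactly one. By (1) we may replace $C$ by this $gC$. Then $gC$ is sorted precisely when $g=e$.

It follows that *every $j>1$ is a loser in some choice of $C$*. Otherwise, let $g$ send $j$ to $1$ and be increasing on the other positions. Then $gC$ is sorted although $g\ne e$.

**Step 2: Delete the first position.** Write $C=A\cup B$, where
$$
A=\{(1,T_1),\dots,(1,T_m)\}
$$
consists of the choices whose sets contain $1$, and $B$ consists of the others. Take any choice model $q$ on $\{2,\dots,n\}$, and extend it to a model $p$ on $[n]$ that picks item $1$ whenever it is offered.

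If $g(1)\neq1$, then by Step 1 item $1$ is a loser in some choice of $gC$, so $p(gC)=0$. If $g(1)=1$, then $p(gC)=q(gB)$. Hence $Z(q,B)=Z(p,C)=1$, where $Z(q,B)$ is computed on the universe $\{2,\dots,n\}$. By induction, $B$ is a relabeling of repeated selection on that universe. Since $B$ is sorted, the relabeling is increasing, and so
$$
B=\{(i,\{i,\dots,n\}):2\le i\le n-1\}. \tag{2}
$$

**Step 3: The sets $T_a$ cover $[n]$.** Suppose that some $k\ge2$ lies in none of them. Consider the deterministic model
$$
p:\quad\text{from }S,\text{ pick }
\begin{cases}
k&\text{if }k\in S\text{ and }k-1\notin S,\\
\min S&\text{otherwise.}
\end{cases}
$$
The sets $T_a$ omit $k$. By (2), the only set in $B$ that can contain $k$ without $k-1$ is $\{k,\dots,n\}$, whose minimum is $k$. Thus $p$ picks the minimum of every set in $C$, and $p(C)=1$.

Now let $g$ move item $k$ to the front:
$$
(g(1),\dots,g(n))=(k,\,1,\dots,k-1,\,k+1,\dots,n).
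$$
Each $g(T_a)$ contains $g(1)=k$ and omits $g(k)=k-1$, so $p$ picks $g(1)$ from it. For $(i,S)\in B$, the set $g(S)$ omits $k$ and $g$ is increasing on $S$, so $p$ picks $g(i)$. Thus $p(gC)=1$ too. As $g\neq e$, we get $Z(p,C)\ge2$, a contradiction.

**Step 4: Count.** Under the uniform model $p(i,S)=1/|S|$, equation (2) gives
$$
1=Z(p,C)=\frac{n!}{(n-1)!\,\prod_{a}|T_a|}.
$$
The sets $T_a$ all contain $1$ and together cover $[n]$, so
$$
n=\prod_{a=1}^m|T_a|\;\ge\;1+\sum_{a=1}^m\bigl(|T_a|-1\bigr)\;\ge\;n.
$$
The first inequality comes from expanding $\prod_a\bigl(1+(|T_a|-1)\bigr)$. It is strict if $m\ge2$, because every $|T_a|\ge2$. Therefore $m=1$ and $T_1=[n]$. Together with (2), this says that $C=R$. ∎

## 3 Conclusions

For any number of alternatives, a label-invariant choice representation is unit normalized under all choice models exactly when it is repeated selection with the positions filled in a fixed order. The conclusion is the same if we require unit normalization only for models with strictly positive probabilities, since those models are dense and $Z(p,c)$ is continuous in $p$. Thus every other label-invariant representation needs a normalization constant different from one for some strictly positive choice model.

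## Appendix A: Relation to the original statements and proof

Nothing in this appendix is needed for the proofs above.

### A.1 The order of composition

Ragain and Ugander write $RS(\sigma\tau)$ in their theorem statements. With rankings mapping items to positions, the intended expression is $RS(\tau\sigma)$. This is the representation they write out in the proof of their Theorem 1, and it is the form needed to include repeated elimination.

Indeed, $RE(\sigma)=RS(\rho\sigma)$, where $\rho$ is the reversal, and $RS$ is injective. An identity $RE(\sigma)=RS(\sigma\tau)$ for all $\sigma$ would therefore force $\tau=\rho$ and make $\rho$ central in $S_n$, which is false for $n\ge3$. Their Theorem 1 also holds as printed: $\sigma\mapsto\sigma\tau$ permutes $S_n$, so the sum is again $Z(p,RS)=1$.

### A.2 The role of primality

The third lemma of their Appendix A asserts that the sizes of the sets from which a given alternative is chosen have product $n$. Its proof treats only the alternative that comes first in the order of Step 1, but the proof of their Theorem 2 applies it to any alternative chosen twice. For the $j$th alternative the correct product is $n-j+1$, which may be composite even when $n$ is prime.

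The choice models used in that argument cannot close this gap. Take $n=5$ and
$$
C=\{(1,[5]),\ (2,\{2,3\}),\ (2,\{2,4\}),\ (3,\{3,4,5\}),\ (4,\{4,5\})\}.
$$
This is not a relabeling of $R$, yet $Z(p,C)=1$ for all three kinds of model considered there:

- If $p$ follows a fixed order, exactly one $g$ has weight one and the rest have weight zero.
- If $p$ is uniform, each of the $120$ permutations has weight $1/120$.
- If $p$ picks a favored item when it can and is otherwise uniform, the $24$ permutations that place this item first each have weight $1/24$, and the rest have weight zero.

Step 3 supplies the missing test. Let $p$ pick $1$ if it is offered, otherwise pick $5$ if it is offered without $4$, and otherwise pick the smallest item. Then both $(1,2,3,4,5)$ and $(1,5,2,3,4)$ have weight one, so $Z(p,C)\ge2$.
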